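\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{Global Convergence of Overparameterized ReLU Generators with Continuous Latent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a wide two-layer ReLU generator, fed continuous noise and trained by SGD against a wide two-layer ReLU discriminator, learns the data distribution in the last iterate. The algorithm is the non-saturating GAN with instance noise, decreasing weight decay and a weak penalty on large outputs. The data may have any smooth log-Lipschitz density with respect to a Gaussian on $\R^d$. Error $O(\eps)$ is reached with width and running time quasi-polynomial in $1/\eps$, starting from a completely collapsed generator.
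\end{abstract}

\section{Introduction}

Does training a GAN recover the distribution of the data? Goodfellow et al.\ \cite{goodfellow} argued that it does when the discriminator is optimal and the generated density is updated directly, and noted that the argument does not cover networks. Overparameterization has not closed this gap. Balaji et al.\ \cite{balaji} prove global convergence for a wide ReLU generator on a finite latent sample. Their discriminator is linear, so only the mean is learned, and they leave general GANs open. Franceschi et al.\ \cite{franceschi} use the Neural Tangent Kernel (NTK) \cite{jacot} to derive the flow of an infinitely wide generator and show that a loss decreases along it. They describe the convergence of the neural generator as an open problem.\\

Other results cover parts of the question. No et al.\ \cite{no} exclude spurious stationary points for an infinitely wide generator against a finite discriminator, but do not prove that training converges. There are global guarantees for data from particular parametric families \cite{lei,kontonis}, global guarantees for the idealized flow of densities \cite{huang}, and local guarantees near an equilibrium \cite{mescheder}. For a smoothed relative entropy close to our objective, Huix et al.\ \cite{huix} show that the gradients of particle descent tend to zero.\\

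We prove convergence to the data distribution with finite ReLU networks for both players, SGD on all of their weights, continuous latent noise of any dimension, and a nonparametric class of targets (Theorem \ref{thm:main}). The generator is an obstacle even when the discriminator is perfect. On finitely many latent points a wide network can move each output separately, so it behaves like a system of particles. On a continuum of latent points its kernel has eigenvalues tending to zero, and a small parameter gradient says little about the generated law.\\

Our starting point is the way Du \cite{du} obtains last iterate bounds for wide networks. The result requires instance noise \cite{sonderby,arjovsky}, two regularizers on the generator, and many discriminator steps per generator step. Its rate is quasi-polynomial. We return to these limitations in Section 4.

\section{Brief Overview of Du's Approach}

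Following Liao et al.\ \cite{liao}, Du writes each update of a wide network as the update of its linearization plus an error that vanishes with the width. His linearized game is bilinear, so the dynamics he considers contract it \cite{liang}, and the error only sets the size of the final neighborhood. We will use the argument in the following form, which follows by summing a geometric series.

\begin{lemma}\label{lem:du}
If $V_j\ge0$ and $\E V_{j+1}\le(1-\rho)\E V_j+\delta$ with $0<\rho<1$, then $\E V_j\le e^{-\rho j}\,\E V_0+\delta/\rho$.
\end{lemma}

Du does not study the generated law, and his bilinear model does not describe a nonlinear discriminator applied to the output of a generator. In that situation the linearized discriminator problem is still strongly convex, and the argument carries over (Theorem \ref{thm:disc}). The linearized generator problem is nonconvex, so we need another source of contraction.\\

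We find it in the weight decay. At any approximate local minimum with large loss, the weight decay term accounts for at least an inverse polylogarithmic fraction of that loss (Theorem \ref{thm:land}). Lowering the decay coefficient therefore contracts the loss at such a point. Everywhere else SGD lowers the loss by itself. With the linearization errors separated out, the two cases combine into the recursion of Lemma \ref{lem:du}.

\section{Last Iterate Results}

The data has a density
$$\nu(x)\propto\exp\left(-|x|^2/2-U(x)\right),\qquad x\in\R^d,$$
where $U$ is smooth and each of its derivatives of order at least one is bounded. No convexity is assumed. For example, $\nu$ may be any compactly supported distribution convolved with $\mathcal N(0,I)$. The latent variable $z$ is uniform on $\Omega=[0,1]^k$, for any $k\ge1$. Constants $C$ depend only on $d$, $k$ and $U$, and may change from line to line. Throughout, $\eps$ is sufficiently small in terms of $d$, $k$ and $U$.\\

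Both the generator $G_\theta:\R^k\to\R^d$ and the discriminator $D_\omega:\R^d\to\R$ have the form
$$f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,(w_j\cdot\tilde x)_+,\qquad \tilde x=(x,1),\quad\theta=(a,W).$$
They are initialized with $a=0$ and independent standard Gaussian vectors $w_j^0$. In particular, the generator initially maps all of $\Omega$ to one point. The norm $|\cdot|$ on parameters is Euclidean.\\

Let $s=(k+3)/2$, $N=\lfloor s\rfloor+1$ and $\Lambda=\log(1/\eps)$. Our hyperparameters, which we have not optimized, are
$$\Gamma=\Lambda^{N+1},\quad L=\Lambda^{N+3},\quad Q=e^{L^2},\quad M=Q^{\Lambda},\quad\eta=M^{-80},\quad m\ge\eta^{-48},$$
$$S=\lceil M^2/\eta\rceil,\qquad\beta=M^5\eta^2S,\qquad J=\lceil12\Gamma\Lambda/\beta\rceil .$$
Any fixed power $Q^C$ is at most $M$ once $\eps$ is small, and we use this freely.\\

Put $\ell(t)=\log(1+e^t)$ and $\chi(y)=\sum_i\cosh y_i$. Training consists of $J$ epochs of $S$ rounds. The generator's weight decay starts at $\lambda=e^{-\Lambda^2}$ and is multiplied by $1-\beta$ at the start of each epoch. A round has two parts.
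\begin{enumerate}
\item The discriminator takes $\lceil\eta^{-21}\rceil$ SGD steps of size $\eta^{16}$ on
$$\ell\big(-D_\omega(G_\theta(z)+\eps\xi)\big)+\ell\big(D_\omega(x+\eps\xi')\big)+\tfrac12\eta^4|\omega-\omega_0|^2 .$$
\item The generator takes one SGD step of size $\eta$ on
$$\ell\big(D_\omega(G_\theta(z)+\eps\xi)\big)+\eps^2\chi(G_\theta(z))+\tfrac12\lambda|\theta-\theta_0|^2 .$$
\end{enumerate}
Each step draws fresh $z$, $x\sim\nu$ and $\xi,\xi'\sim\mathcal N(0,I_d)$. The terms involving $\ell$ are the logistic and non-saturating losses of \cite{goodfellow}, with $D$ the logit of ``fake''. The total number of rounds $T=JS$ and the weight decay satisfy
\begin{equation}\label{eq:T}
T\le M^{-4}\eta^{-2},\qquad e^{-L}\le e^{-\Lambda^2-2\beta J}\le\lambda\le e^{-\Lambda^2}.
\end{equation}

We begin with the linearization. It is $\hat f_a(x)=m^{-1/2}\sum_ja_j(w_j^0\cdot\tilde x)_+$. Let $\pi$ be the uniform law on $\Omega$ for the generator, and the law of $x+\eps\xi'$ for the discriminator. Write $\norm\cdot_2$ for the norm of $L^2(\pi)$. Let $\cH$ be the reproducing kernel Hilbert space, on the support of $\pi$, of the kernel $\E_w(w\cdot\tilde x)_+(w\cdot\tilde x')_+$. Vector-valued functions are treated coordinatewise. Set $\alpha=m^{-1/8}\le\eta^6$.

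\begin{lemma}\label{lem:lin}
With probability at least $1-Cm^{-1/2}$ over the initialization, both networks satisfy the following.
\begin{enumerate}
\item[(a)] $|f_\theta(x)-\hat f_a(x)|\le|\tilde x||\theta-\theta_0|^2/\sqrt m$ and $\norm{\nabla_\theta f_\theta(x)-\nabla_\theta\hat f_a(x)}\le|\tilde x||\theta-\theta_0|/\sqrt m$.
\item[(b)] $|\hat f_a(x)|\le C|a||\tilde x|$. The function $\hat f_a$ is $C|a|$-Lipschitz in $x$, and so is $f_\theta$ if $|\theta-\theta_0|\le\sqrt m$.
\item[(c)] For each $f\in\cH$ there is $a$ with $|a|\le\norm f_\cH$ and $\norm{\hat f_a-f}_2\le\alpha\norm f_\cH$.
\item[(d)] For each $a$ there is $f\in\cH$ with $\norm f_\cH\le|a|$ and $\norm{\hat f_a-f}_2\le\alpha|a|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Cauchy--Schwarz, since the ReLU is $1$-Lipschitz. So does (b) on the event $m^{-1}\sum_j|w_j^0|^2\le C$, which has probability at least $1-C/m$.

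Let $K$ and $K_m$ be the integral operators on $L^2(\pi)$ of the kernel and of its empirical version. Since $K_m$ averages $m$ independent rank one operators with mean $K$, we have $\E\norm{K_m-K}_{\mathrm{HS}}^2\le C/m$. With the stated probability, then, $\norm{K_m^{1/2}-K^{1/2}}\le\norm{K_m-K}^{1/2}\le\alpha$. The space $\cH$ consists of the functions $K^{1/2}h$, normed by the least $\norm h_2$. By polar decomposition, $\hat f_a=K_m^{1/2}Oa$ for a partial isometry $O$ with $K_m^{1/2}OO^*=K_m^{1/2}$. Take $a=O^*h$ for (c) and $f=K^{1/2}Oa$ for (d).
\end{proof}

We fix such an initialization from now on. We will also use three published facts.
\begin{itemize}
\item On the sphere $\mathbb S^n$, integration against $(w\cdot y)_+$ multiplies spherical harmonics of degree $j$ by a number that is zero exactly for odd $j\ge3$, and whose size is of order $j^{-(n+3)/2}$ for even $j$ \cite[Appendix D]{bach}. So $\cH$ consists of the functions $|\tilde x|F(\tilde x/|\tilde x|)$, where $F\in H^{(n+3)/2}(\mathbb S^n)$ is even up to a linear term, with equivalent norms.
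\item There is one linear extension operator from $\Omega$ to $\R^k$ that is bounded on $L^2$, on $L^\infty$ and on all the spaces $H^j$ \cite[Chapter VI]{stein}, and hence on $H^s$.
\item If $B$ is smooth with bounded derivatives and $B(0)=0$, then on $\R^k$ we have the Moser estimate $\norm{B\circ f}_{H^s}\le C_B(1+\norm f_\infty)^N\norm f_{H^s}$, where $C_B$ depends on $B$ only through $\norm{\nabla B}_{C^N}$ \cite[Section 3.1]{taylor}.
\end{itemize}
The cube corresponds to a compact subset of an open hemisphere, where evenness is no restriction. So for the generator, $\cH=H^s(\Omega)$ with equivalent norms. For the discriminator, suppose $f$ is supported in $\{|x|\le2Q\}$. The choice $F(y,t)=|t|f(y/t)$ gives
\begin{equation}\label{eq:cpt}
\norm f_\cH\le Q^C\norm f_{C^{d+3}}.
\end{equation}

The next lemma lets the generator move its outputs along a vector field. The important point is that the cost is linear in $R$.

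\begin{lemma}\label{lem:comp}
Let $b_0:\R^d\to\R^d$ be smooth with $\norm{b_0}_{C^{N+1}}\le C$, and let $R,A\ge1$. Suppose $f,g:\Omega\to\R^d$ satisfy $\norm f_\cH\le R$, $\norm g_\infty\le A$ and $\norm{f-g}_2\le2\eps$. Then there is $h$ with
$$\norm h_\infty\le C,\qquad\norm{h-b_0\circ f}_2\le C\eps,\qquad\norm h_\cH\le CA^NR .$$
\end{lemma}

\begin{proof}
Extend $f$ and $g$ to $\R^k$. Let $P$ be a smooth Fourier cutoff at frequency $(R/\eps)^{1/s}$. Its convolution kernel has $L^1$ norm at most $C$, so $\norm{Pg}_\infty\le CA$. Writing $Pg=Pf+P(g-f)$, we get
$$\norm{Pg}_{H^s}\le CR+C(R/\eps)\eps\le CR,\qquad\norm{Pg-f}_2\le C(\eps/R)R+C\eps\le C\eps .$$
Take $h=b_0\circ Pg$ on $\Omega$, and apply the Moser estimate to $B=b_0-b_0(0)$.
\end{proof}

Now we define the loss that we will track. Let $\gamma$ be the density of $\eps\xi$. For a bounded $G:\Omega\to\R^d$, put
$$p_G(x)=\E_z\gamma(x-G(z)),\qquad q=\nu*\gamma,\qquad\psi_G=\log\frac{p_G}q,\qquad u_G=\ell(\psi_G)=\log\frac{p_G+q}q .$$
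We drop the subscript when $G$ is clear. The optimal discriminator is $\psi_G$. Against it, the non-saturating update descends the divergence $\cE(G)=2\KL\big(\frac{p+q}2\,\Vert\,q\big)$, as observed in \cite{shannon}. Pinsker's inequality gives $\TV(p,q)\le\sqrt{\cE(G)}$. Set
$$F(G)=\cE(G)+\eps^2\,\E_z\chi(G),\qquad\Phi_\lambda(a)=F(\hat G_a)+\tfrac12\lambda|a|^2 .$$
With $\Psi=\gamma*u+\eps^2\chi$, the first two derivatives of $F$ at $G$ in a direction $w:\Omega\to\R^d$ are
\begin{align}
F'[w]&=\E_z\,w\cdot\nabla\Psi(G),\label{eq:first}\\
F''[w,w]&=\E_z\,w^T\nabla^2\Psi(G)w+\int\frac{\big(\E_z\,w\cdot\nabla\gamma(x-G)\big)^2}{p(x)+q(x)}\,dx .\label{eq:second}
\end{align}

\begin{lemma}\label{lem:reg}
\leavevmode
\begin{enumerate}
\item[(a)] The score $b=\nabla\log q$ equals $-x/(1+\eps^2)+b_0(x)$, where $b_0$ and each of its derivatives are bounded uniformly in $\eps$. Moreover $\cE(G)\le C\int(p+q)|\nabla u|^2$.
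\item[(b)] For a constant $C_0$ and all $\lambda$ in the range \eqref{eq:T}, the set
$$\cR=\{a:|a|\le Q,\ \norm{\hat G_a}_\infty\le C_0L\}$$
contains every point within distance $1$ of $\{\Phi_\lambda\le2\eps^{-3}\}$.
\item[(c)] For $|y|\le C_0L+1$ and $0\le j\le3$, we have $\norm{\nabla^j\gamma(x-y)}\le Q^Cq(x)$ for all $x$.
\item[(d)] For $a\in\cR$, the first three derivatives of $\Phi_\lambda$ have norm at most $Q^C$. So do the forms $F'$ and $F''$ at $\hat G_a$, acting on $L^2(\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Completing the square gives $q(x)\propto\exp\big(-\frac{|x|^2}{2(1+\eps^2)}-U_\eps(x)\big)$, where
$$e^{-U_\eps(x)}=\E\exp\left(-U\left(\frac x{1+\eps^2}+\frac{\eps\xi}{\sqrt{1+\eps^2}}\right)\right).$$
Each derivative of $e^{-U}$ is bounded by a multiple of $e^{-U}$. This property passes to $e^{-U_\eps}$ and gives the bounds on $b_0=-\nabla U_\eps$. Since $U_\eps$ is Lipschitz, convolving it with a Gaussian of large constant variance changes it by at most $C$ and makes its Hessian at most $1/4$ in norm. So $q$ is a bounded perturbation of a strongly log-concave density. By the Bakry--\'Emery and Holley--Stroock criteria \cite{bgl}, $\KL(\mu\Vert q)\le C\int\mu|\nabla\log(\mu/q)|^2$ for all densities $\mu$. Take $\mu=(p+q)/2$.

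(b) On the sublevel set, $|a|\le e^L$ and $\E_z\chi(\hat G_a)\le2\eps^{-5}$. Since $\hat G_a$ is $Ce^L$-Lipschitz, $|\hat G_a|$ is within $1$ of its maximum on a set of measure at least $e^{-kL}/C$. The maximum is therefore at most $CL$. A change of at most $1$ in $a$ changes it by at most $C$.

(c) By (a), $C^{-1}e^{-|x|^2}\le q(x)\le Ce^{-|x|^2/4}$. Also
$$\norm{\nabla^j\gamma(x-y)}\le C\eps^{-d-j}e^{-2|x-y|^2}\le C\eps^{-d-j}e^{2|y|^2}e^{-|x|^2}.$$

(d) By (c), $p$ and its first three derivatives in $a$ are bounded pointwise by $Q^Cq$, and $0\le u\le Q^C$. Differentiating $\int(p+q)\log\frac{p+q}{2q}$ up to three times thus gives integrands bounded by $Q^Cq$. The derivatives of $\chi$ on the range of $\hat G_a$ are at most $Q^C$. The same bounds apply in \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\subsection{Convergence of the Discriminator}

\begin{theorem}\label{thm:disc}
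Fix a generator $G$ with $\norm G_\infty\le C_0L+1$, and start part 1 of a round with $|\omega-\omega_0|\le M$. With probability at least $1-\eta^3$, it ends with $|\omega-\omega_0|\le Q^C$, with $D_\omega$ being $Q^C$-Lipschitz, and with
\begin{equation}\label{eq:good}
\int q\,|\ell(D_\omega)-u_G|\le Q^C\eta^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\cL(D)=\int p\,\ell(-D)+q\,\ell(D)$. Put $r=\ell(D)-\ell(\psi)$ and $r'=\ell(-D)-\ell(-\psi)$. Then $qe^{-r}+pe^{-r'}=p+q$, so
\begin{equation}\label{eq:excess}
\cL(D)-\cL(\psi)=\int q(r-1+e^{-r})+p(r'-1+e^{-r'})\ge\frac1e\int q\min(r^2,|r|).
\end{equation}
Since $p\le Q^Cq$, we also have $|\cL(D)-\cL(D')|\le Q^C\int q|D-D'|$.

We first find a good linearized discriminator. For $|x|\le2Q$ and $j\le d+3$ we have $\norm{\nabla^j\gamma(x-G(z))}\le Q^C\gamma(x-G(z))$, and hence $\norm{\nabla^jp}\le Q^Cp$. Everywhere, $|\psi|\le Q^C(1+|x|^2)$. Multiply $\psi$ by a smooth cutoff that is $1$ on $\{|x|\le Q\}$ and $0$ outside $\{|x|\le2Q\}$. By \eqref{eq:cpt} the result has norm at most $Q^C$ in $\cH$. Lemma \ref{lem:lin}(c) gives $\bar a$ with $|\bar a|\le Q^C$ and
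$$\cL(\hat D_{\bar a})-\cL(\psi)\le Q^C(\alpha+e^{-Q})\le\eta^4 .$$
Let $\omega^*=(a^*,W_0)$ minimize the $\eta^4$-strongly convex function $\cL(\hat D_a)+\frac12\eta^4|\omega-\omega_0|^2$. Comparing with $\bar a$, we find $|a^*|^2\le|\bar a|^2+2$ and $\cL(\hat D_{a^*})-\cL(\psi)\le Q^C\eta^4$.

Now we separate the error. Let $\Delta=\omega-\omega^*$. Write the sampled gradient as $\hat g+e$, where $\hat g$ is the sampled gradient of the linearized objective. By Lemma \ref{lem:lin}(a,b) and the inequality $|\ell'(t)-\ell'(t')|\le|t-t'|^{1/2}$, an input $x$ contributes at most $C|\tilde x|^{3/2}m^{-1/4}|\omega-\omega_0|$ to $e$. Therefore
$$\E|e|^2\le Q^C\eta^{24}(1+|\Delta|^2),\qquad\E|\hat g|^2\le Q^C(1+|\Delta|^2),\qquad\langle\E\hat g,\Delta\rangle\ge\eta^4|\Delta|^2 .$$
The first bound gives $2|\Delta|\,\E|e|\le\frac12\eta^4|\Delta|^2+Q^C\eta^{20}$. Expanding the square,
$$\E|\Delta-\eta^{16}(\hat g+e)|^2\le(1-\eta^{20})|\Delta|^2+Q^C\eta^{32}.$$
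By Lemma \ref{lem:du}, after the last step $\E|\Delta|^2\le4M^2e^{-1/\eta}+Q^C\eta^{12}\le\eta^{11}$. So $|\Delta|\le\eta^4$ with probability at least $1-\eta^3$. In that case $|\omega-\omega_0|\le Q^C$, and Lemma \ref{lem:lin} gives both the Lipschitz bound and $\cL(D_\omega)-\cL(\psi)\le Q^C\eta^4$. Then \eqref{eq:good} follows from \eqref{eq:excess} and Cauchy--Schwarz.
\end{proof}

\subsection{Local Minima of the Generator}

Langevin diffusion would move any distribution toward $q$. It consists of a drift along $b$ and a spreading of mass. We imitate the drift by a first variation of the generator, and the spreading by an average of second variations. A related use of the Laplacian to exclude local minima, for Riesz energies on the space of measures, appears in \cite{boufadene}.

\begin{theorem}\label{thm:land}
Let $\lambda$ be in the range \eqref{eq:T}. Suppose that $\Phi_\lambda(a)\le\eps^{-3}$, $|\nabla\Phi_\lambda(a)|\le\lambda$ and $\nabla^2\Phi_\lambda(a)\succeq-\lambda I$. Then
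$$\Phi_\lambda(a)\le C\eps^2+\Gamma\lambda|a|^2 .$$
\end{theorem}

\begin{proof}
Let $G=\hat G_a$ and $X=G(z)+\eps\xi$, so that $X$ has density $p$. We have $a\in\cR$ and $\norm G_2^2\le2\E_z\chi(G)\le2\eps^{-5}$.

\emph{Spreading.} Let $n=\lceil\eps^{-6d-4}\rceil$. Let $\varphi_1,\dots,\varphi_{2n}$ be the functions $\sqrt2\cos(2\pi jz_1)$ and $\sqrt2\sin(2\pi jz_1)$ for $1\le j\le n$. They are orthonormal, their squares average to $1$ at every point, and $\norm{\varphi_l}_\cH\le Cn^s$. For $w=\varphi_le_i$, let $v$ be the parameter vector given by Lemma \ref{lem:lin}(c). The Hessian assumption says $F''[\hat G_v,\hat G_v]\ge-2\lambda|v|^2$, so by Lemma \ref{lem:reg}(d),
$$F''[w,w]\ge-(2\lambda+Q^C\alpha)\norm w_\cH^2\ge-C\lambda n^{2s}\ge-\eps^2 .$$
Summing \eqref{eq:second} over $i$ and averaging over $l$ gives
$$\E_z\Delta\Psi(G)+\int\frac{Y}{p+q}\ge-d\eps^2,\qquad Y(x)=\frac1{2n}\sum_l\big|\E_z\,\varphi_l\nabla\gamma(x-G)\big|^2 .$$
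We bound $Y$ in two ways. Bessel's inequality and $|\nabla\gamma|^2\le C\eps^{-d-2}\gamma$ give $Y\le C\eps^{-d-2}p/n$. Cauchy--Schwarz gives $Y\le p\,\E_z(|\nabla\gamma|^2/\gamma)(x-G)$. Using the first bound on $\{|x|\le\eps^{-5}\}$ and the second outside it,
$$\int\frac Y{p+q}\le\frac{C\eps^{-6d-2}}n+\eps^{-2}\,\E\big[|\xi|^2\,\eps^{10}|X|^2\big]\le C\eps^2 .$$
We conclude that
\begin{equation}\label{eq:spread}
\E_z\Delta\Psi(G)\ge-C\eps^2 .
\end{equation}

\emph{Drift.} Let $R=1+|a|$, and take $f$ from Lemma \ref{lem:lin}(d). Let $g$ be $G$ with each coordinate clipped to $[-8\Lambda,8\Lambda]$. Then $\norm{G-g}_2^2\le Ce^{-8\Lambda}\E_z\chi(G)\le\eps^2$, so $\norm{f-g}_2\le2\eps$. Let $h$ be given by Lemma \ref{lem:comp}, and set
$$w=-\frac G{1+\eps^2}+h .$$
The function $-f/(1+\eps^2)+h$ has norm at most $C\Lambda^NR$ in $\cH$. By Lemma \ref{lem:lin}(c), there is $v$ with $|v|\le C\Lambda^NR$ and $\norm{\hat G_v-w}_2\le Q^C\alpha$. Since $F'[\hat G_v]=\langle\nabla\Phi_\lambda(a)-\lambda a,v\rangle$, we get
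\begin{equation}\label{eq:drift}
F'[w]\ge-C\Lambda^N\lambda R^2 .
\end{equation}

\emph{Combining the two.} Let $\mathcal I=\int(p+q)|\nabla u|^2$. Differentiating $p+q=qe^u$ gives $\nabla p=pb+(p+q)\nabla u$. The derivatives of $u$ grow at most polynomially, so we may integrate by parts to obtain
$$\E\big[\Delta u(X)+b(X)\cdot\nabla u(X)\big]=\int(pb-\nabla p)\cdot\nabla u=-\mathcal I .$$
We have $\norm{w-b\circ G}_2\le C\eps$ and $b$ is Lipschitz, so $\E|w(z)-b(X)|^2\le C\eps^2$. Also $\E|\nabla u(X)|^2\le\mathcal I$. Hence
$$\E\big[\Delta u(X)+w(z)\cdot\nabla u(X)\big]\le-\mathcal I+C\eps\sqrt{\mathcal I}\le-\mathcal I/2+C\eps^2 .$$
For the output penalty, $\Delta\chi=\chi$ and $|h|\le C$ give, at every $z$,
$$\Delta\chi(G)+w\cdot\nabla\chi(G)+\chi(G)\le\sum_i\big(C\cosh G_i-\tfrac12G_i\sinh G_i\big)\le C .$$
The last two displays show that
$$\E_z\Delta\Psi(G)+F'[w]\le-\mathcal I/2-\eps^2\,\E_z\chi(G)+C\eps^2 .$$
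Comparing with \eqref{eq:spread} and \eqref{eq:drift}, and using Lemma \ref{lem:reg}(a), we find $F(G)\le C\eps^2+C\Lambda^N\lambda(1+|a|^2)$. The theorem follows because $\Lambda^N\lambda\le\eps^2$ and $C\Lambda^N+\frac12\le\Gamma$.
\end{proof}

\subsection{Progress Away from Local Minima}

At the remaining points, SGD must lower the loss by much more than its own noise raises it. The next lemma shows this. It combines the correlated negative curvature condition of Daneshmand et al.\ \cite{daneshmand} with the ``improve or localize'' argument of Jin et al.\ \cite{jin}. We need a version with an arbitrary error term and no dependence on the dimension, so we give a proof.

\begin{lemma}\label{lem:escape}
Let the first three derivatives of $\Phi$ have norm at most $M$ on the closed ball of radius $M^{-2}$ around $a_0$. For an adapted process $a_t$, let $\tau$ be the smaller of $S$ and the first time outside this ball. Suppose that for $t<\tau$,
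\begin{equation}\label{eq:sgd}
a_{t+1}=a_t-\eta\big(\nabla\Phi(a_t)+\zeta_t+e_t\big),\qquad\E_t\zeta_t=0,\quad|\zeta_t|\le M,\quad|e_t|\le\eta,
\end{equation}
where $\E_t$ conditions on the past. Suppose also that for $t<\tau$ and every unit vector $v$,
\begin{equation}\label{eq:cnc}
v^T\nabla^2\Phi(a_t)v\le-1/M\quad\Longrightarrow\quad\E_t\langle v,\zeta_t\rangle^2\ge M^{-3}.
\end{equation}
If $|\nabla\Phi(a_0)|\ge2/M$ or $\lambda_{\min}(\nabla^2\Phi(a_0))\le-2/M$, then
$$\E\sum_{t<\tau}|\nabla\Phi(a_t)|^2\ge M^{10}\eta S .$$
\end{lemma}

\begin{proof}
Suppose the conclusion fails, and let $y_t=a_{t\wedge\tau}-a_0$. Sum \eqref{eq:sgd}, using Cauchy--Schwarz for the gradients and orthogonality for the $\zeta_t$. For $t\le S$ this gives
$$\E|y_t|^2\le3\eta^2\big(M^{10}\eta S^2+M^2S+\eta^2S^2\big)\le M^{15}\eta .$$
In particular $\Prob(\tau<S)\le M^{19}\eta\le1/2$. If $|\nabla\Phi(a_0)|\ge2/M$, then the gradient has norm at least $1/M$ on the ball. The expected sum is then at least $S/(2M^2)$, a contradiction.

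Otherwise $\nabla^2\Phi(a_0)v=-\kappa v$ for a unit vector $v$ and some $\kappa\in[2/M,M]$. For $t<\tau$, Taylor's theorem gives
$$\langle v,y_{t+1}\rangle=(1+\eta\kappa)\langle v,y_t\rangle-\eta\big(\langle v,\nabla\Phi(a_0)\rangle+\langle v,\zeta_t\rangle+r_t\big),\qquad|r_t|\le M|y_t|^2+\eta .$$
Let $c_t=\eta(1+\eta\kappa)^{-t-1}$, so that $\sum_tc_t\le M/2$. Define
$$z_0=\sum_{t<S}c_t\langle v,\nabla\Phi(a_0)\rangle,\qquad Z=\sum_{t<\tau}c_t\langle v,\zeta_t\rangle,\qquad Z'=\sum_{t<\tau}c_t|r_t| .$$
Here $z_0$ is deterministic, $\E Z=0$ and $\E Z'\le M^{17}\eta$. Since $(1+\eta\kappa)^S\ge e^M$, solving the recursion shows that $|z_0+Z|\le Z'+e^{-M}|y_S|$ on the event $\tau=S$. By Markov's inequality and $\eta=M^{-80}$,
\begin{equation}\label{eq:conc}
\Prob\big(|z_0+Z|\ge M^{-3}\sqrt\eta\big)\le M^{19}\eta+2M^{20}\sqrt\eta+4M^{21}e^{-2M}<M^{-17}.
\end{equation}

On the other hand, \eqref{eq:cnc} applies to $v$ at every $t<\tau$, and $c_t\ge\eta/e$ for the first $\lfloor1/(\eta M)\rfloor$ indices. So $\E Z^2\ge M^{-5}\eta$. Since $\sum_tc_t^2M^2\le M^3\eta/2$, Azuma's inequality gives $\E Z^4\le4M^6\eta^2$. Therefore
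$$\E(z_0+Z)^4\le8\big(z_0^4+\E Z^4\big)\le32M^{16}\big(\E(z_0+Z)^2\big)^2 .$$
By the Paley--Zygmund inequality, $(z_0+Z)^2\ge M^{-5}\eta/2$ with probability at least $M^{-16}/128$. This contradicts \eqref{eq:conc}.
\end{proof}

\subsection{Convergence of the Generator}

\begin{theorem}\label{thm:main}
For all sufficiently small $\eps$ and every width $m\ge\eta^{-48}$, the last generator $G_{\theta_T}$ satisfies
$$\E\,\TV\big(\mathrm{Law}(G_{\theta_T}(z)+\eps\xi),\,\nu\big)\le C\eps .$$
Here the law is over $z$ and $\xi$, and the expectation is over initialization and training. The same bound holds for the law of $G_{\theta_T}(z)$ in the bounded Lipschitz distance. The required width and the total numbers of gradient steps and data samples are at most $\exp\big(O(\log^{k+12}(1/\eps))\big)$.
\end{theorem}

\begin{proof}
Let $a_t$ be the output layer of the generator. For the analysis, we modify the run in two ways. We stop it as soon as $\Phi_\lambda(a_t)$ exceeds $2\eps^{-3}$, or exceeds $\eps^{-3}$ at the end of an epoch. Also, whenever part 1 of a round misses the conclusion of Theorem \ref{thm:disc}, we redo it from the same starting point with new samples until it succeeds. Before the run stops, $a_t\in\cR$.

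\emph{Separating the error.} Suppose inductively that the hidden layer of the generator satisfies $|W-W_0|\le1$. By Lemma \ref{lem:lin}(a), $G_\theta$ and its Jacobian are uniformly within $Q^C/\sqrt m$ of $G=\hat G_{a_t}$ and its Jacobian. So Theorem \ref{thm:disc} applies to $G_\theta$. Let $\tilde u=\ell\circ D_\omega$. The vector that is backpropagated through the generator is
$$\nabla\tilde u(G_\theta(z)+\eps\xi)+\eps^2\nabla\chi(G_\theta(z)),$$
and it has norm at most $Q^C$. Thus $|W-W_0|$ grows by at most $\eta Q^C/\sqrt m$ per round, and \eqref{eq:T} closes the induction.

Lemma \ref{lem:reg}(c) gives $|u_{G_\theta}-u_G|\le|p_{G_\theta}-p_G|/q\le Q^C/\sqrt m$. So \eqref{eq:good} holds with $u=u_G$ as well. Using Lemma \ref{lem:reg}(c) again,
\begin{equation}\label{eq:deriv}
\norm{\nabla^j(\gamma*\tilde u)(y)-\nabla^j(\gamma*u)(y)}\le Q^C\eta^2\qquad(|y|\le C_0L+1,\ j=1,2).
\end{equation}
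The first three derivatives of $\gamma*u$ are at most $Q^C$ on the same ball. Let $\E_t$ condition on everything before the generator's step. We have $\E_\xi\nabla\tilde u(y+\eps\xi)=\nabla(\gamma*\tilde u)(y)$. By \eqref{eq:first} and \eqref{eq:deriv}, the conditional mean of the sampled gradient in $a$ is therefore within $Q^C\eta^2\le\eta$ of $\nabla\Phi_\lambda(a_t)$. Its fluctuation is at most $Q^C\le M$. This proves \eqref{eq:sgd} for $\Phi=\Phi_\lambda$.

\emph{The instance noise excites unstable directions.} Suppose $|v|=1$ and $v^T\nabla^2\Phi_\lambda(a_t)v\le-1/M$. The weight decay, the convex function $\chi$ and the last term of \eqref{eq:second} all contribute nonnegative curvature. Hence
$$\E_z\,\hat G_v^T\,\nabla^2(\gamma*u)(G)\,\hat G_v\le-1/M .$$
Let $w(z)$ be the derivative of $G_\theta(z)$ when $a$ moves in the direction $v$, and let $H(z)=\nabla^2(\gamma*\tilde u)(G_\theta(z))$. Then $\norm w_2\le C$, and \eqref{eq:deriv} gives $\E_z\,w^THw\le-1/(2M)$. For fixed $z$, Gaussian integration by parts gives
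$$\E_\xi\big[\xi\;w\cdot\nabla\tilde u(G_\theta(z)+\eps\xi)\big]=\eps Hw .$$
The coordinates of $\xi$ are orthonormal and centered. So by Bessel's inequality, the variance over $\xi$ of $w\cdot\nabla\tilde u(G_\theta(z)+\eps\xi)$ is at least $\eps^2|Hw|^2$. Consequently
$$\E_t\langle v,\zeta_t\rangle^2\ge\eps^2\,\E_z|Hw|^2\ge\frac{\eps^2}{4M^2\norm w_2^2}\ge M^{-3},$$
which is \eqref{eq:cnc}.

\emph{The run is rarely stopped.} By \eqref{eq:sgd}, Lemma \ref{lem:reg}(b,d) and Taylor's theorem, every round before stopping satisfies
\begin{equation}\label{eq:descent}
\E_t\Phi_\lambda(a_{t+1})\le\Phi_\lambda(a_t)-\eta|\nabla\Phi_\lambda(a_t)|^2+6M^3\eta^2 .
\end{equation}
Lowering $\lambda$ only lowers $\Phi_\lambda$. So the stopped value of $\Phi_\lambda(a_t)$, plus $6M^3\eta^2(T-t)$, is a nonnegative supermartingale. By convexity of relative entropy, $\Phi_\lambda(0)\le\KL(\gamma\Vert q)+d\eps^2\le1/\eps$. By \eqref{eq:T}, $6M^3\eta^2T\le1$. The maximal inequality shows that the run is stopped with probability at most $2\eps^2$.

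\emph{Contraction.} Let $V_j$ be the value of $\Phi_\lambda$ after $j$ epochs, or $0$ if the run has been stopped. Condition on a run that has completed $j$ epochs without stopping and is at the point $a$ with weight decay $\lambda$. Let $\lambda'=(1-\beta)\lambda$ and $\rho=\beta/(4\Gamma)$. Over the next epoch, the last term of \eqref{eq:descent} adds up to $6\beta/M^2\le\rho\eps^2$. Since $\Phi_{\lambda'}\ge0$, stopping can only lower $V_{j+1}$. There are two cases.

Suppose first that $|\nabla\Phi_{\lambda'}(a)|\le\lambda'$ and $\nabla^2\Phi_{\lambda'}(a)\succeq-\lambda'I$. Theorem \ref{thm:land} gives
$$V_j=\Phi_{\lambda'}(a)+\tfrac12\beta\lambda|a|^2\le C\eps^2+2\Gamma\lambda|a|^2 .$$
The change from $\lambda$ to $\lambda'$ therefore lowers the loss by $\frac12\beta\lambda|a|^2\ge\rho(V_j-C\eps^2)$.

Otherwise Lemma \ref{lem:escape} applies, because $\lambda'\ge2/M$. On its ball we have $\Phi_{\lambda'}\le\eps^{-3}+1$, so the run is not stopped before time $\tau$. The gradient terms in \eqref{eq:descent} then lower the expected loss by at least $M^{10}\eta^2S=M^5\beta\ge\rho V_j$.

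In both cases, and trivially for a stopped run, the conditional expectation of $V_{j+1}$ is at most $(1-\rho)V_j+C\rho\eps^2$. Since $\rho J\ge3\Lambda$ and $V_0\le1/\eps$, Lemma \ref{lem:du} gives $\E V_J\le C\eps^2$.

\emph{Conclusion.} The modified run agrees with the real one except with probability $Cm^{-1/2}+T\eta^3+2\eps^2$. When they agree,
$$\TV(p_{G_{\theta_T}},\nu)\le Q^C/\sqrt m+\sqrt{V_J}+\TV(q,\nu).$$
Also $\TV(q,\nu)\le\eps\sqrt d\int|\nabla\nu|\le C\eps$. Taking expectations proves the first claim. Removing $\eps\xi$ changes the mean of a $1$-Lipschitz function by at most $\eps\sqrt d$, which proves the second. Finally, the required width and the numbers of steps and samples are bounded by fixed powers of $M=\exp(\Lambda^{2N+7})$, and $2N+7\le k+12$.
\end{proof}

\section{Future Work: Polynomial Rates and Simultaneous Updates}

\subsection{Attempting to get a polynomial rate}

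The weight decay has to shrink by a factor $\exp(O(\Gamma\log(1/\eps)))$, so a polynomial rate would need a constant $\Gamma$. Our logarithms come from the factor $A^N$ in Lemma \ref{lem:comp}, since we clip at $A$ of order $\log(1/\eps)$. There is a second loss in Lemma \ref{lem:reg}(c), because the discriminator must be accurate at generated points far into the tail of the data. We have not been able to remove either loss.

\subsection{Attempting to work with simultaneous updates}

The proof of Lemma \ref{lem:escape} needs the error in the mean gradient to be much smaller than $\sqrt\eta$, the scale on which the generator fluctuates. We reach that accuracy by taking many discriminator steps. With one step per round, the fluctuations of the discriminator are too large to be treated as a worst case error, and they would have to be averaged over time. Theorem \ref{thm:main} does not cover this case.

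\section{A Note on Motivating Decreasing Weight Decay}

Theorem \ref{thm:land} does not say that all local minima are good. It leaves room for a generator that folds the latent space so tightly that any correction costs too much norm. What it does say is that such a generator carries a definite share of its loss in the penalty. Each reduction of $\lambda$ removes part of that share, and the total loss is finite, so training cannot remain at bad minima. This is similar in spirit to Struwe's monotonicity trick in the calculus of variations \cite{struwe}.\\

It also suggests why a schedule may be better than using the final $\lambda$ from the start: the schedule lets the norm of the generator grow only gradually. We have not proved that a constant $\lambda$ can fail.

\section{Other Future Work}

We have not treated the minimax generator loss. For that loss, the quantity $\mathcal I$ is replaced by one that gives little weight to regions where $p$ is much larger than $q$, and the logarithmic Sobolev inequality no longer applies.\\

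Theorem \ref{thm:land} also relies on the ReLU kernel generating a Sobolev space, which is stable under composition with smooth maps. The kernels of analytic activations need not have this property. It would be interesting to know whether generators with such activations can get stuck for that reason.

\end{document}
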